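# Stop the Clock: Nearly Root-n Evaluation and Optimization of Deterministic Treatment Timing under Hidden Markov Jump Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment protocols say exactly when to act: once a week, or as soon as a test turns abnormal. Observed treatment times have a density, so such rules violate the overlap assumption behind continuous-time off-policy evaluation. We show that this costs little when the patient follows a time-homogeneous hidden Markov jump process with bounded rate, on an arbitrary state space. We assume unconfounded treatment with bounded intensity and finitely many event types.

A rule's trajectory law is identified if and only if every sequence of event types that it can produce occurs in the data, at any times whatever. We then find minimax rates for a fixed horizon, rules with at most $K$ treatments, and follow-up that extends suitably past the horizon. Let $\ell_n=\log n/\log\log n$. If the observational intensity is bounded away from zero but otherwise unknown, the risk of evaluating the hardest rule is $\Theta(\ell_n^K/\sqrt n)$, and the regret against the best history-dependent rule is $e^{\Theta(\sqrt{\ell_n})}/\sqrt n$. If the intensity may vanish for a fixed lag after every event, both become $e^{\Theta(\ell_n)}/\sqrt n$. All four rates are $n^{-1/2+o(1)}$, and none requires a propensity model.

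## 1 Introduction

A hospital that deploys a decision support system has to commit to a rule, such as "give the drug when the marker crosses its threshold". It would like to know from past records how well that rule will do, and which rule would do best.

Wald et al. (2025) formulate questions about treatment timing as off-policy evaluation in decision point processes. Their method, Earliest Disagreement Q-Evaluation (EDQ), evaluates a change of treatment intensity without discretizing time. Its guarantee assumes *overlap*: the target law of trajectories must be absolutely continuous with respect to the observed one. They leave policy optimization open.

Overlap fails for every deterministic rule that ever treats. Under the rule, the treatment time is a function of the preceding record, whereas in the data it has a density. Weekly dosing and immediate treatment at a cholesterol threshold, two of the examples that motivate EDQ, are therefore not covered. Recent work meets the same obstacle. It imposes a positivity condition (Ryalen et al., 2026; Wald et al., 2026) or changes the target to a randomized intervention (Martinussen et al., 2026; Zhao et al., 2026).

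We keep the deterministic target and use a feature of jump dynamics. A time-homogeneous jump process can detect a delay only through the jumps it makes while waiting. The value of a delayed rule is then a Poisson mixture in the delays, and can be extrapolated to zero delay with very little error. This holds for discontinuous rules and for hidden states of any dimension.

For this model, with bounded rates, unconfounded treatment and finitely many event types, we make three contributions.

- **Identification.** Theorem 1 gives a necessary and sufficient condition. Overlap is needed for the order of events, and not for their times.
- **A reduction to EDQ.** Under a lower bound on the observational intensity, Theorem 2 turns a rule with at most $K$ treatments into an intensity policy that satisfies overlap, together with a modified outcome. The bias decays factorially in a tuning parameter.
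- **Minimax rates.** Under the same conditions, Theorem 3 gives matching upper and lower bounds for evaluation and for optimization over all such rules. The upper bounds hold for an unknown, merely measurable observational intensity. The lower bounds hold even when it is known.

## 2 Decision Point Processes with Hidden Jump Dynamics

A *record* $\mathcal H$ is an ordered list of time-stamped events. Each event is a feature in a finite set $\mathcal X\supseteq\{0,1\}$ or a treatment in a finite nonempty set $\mathcal A$. Outcome events count as features. We write $N^e$ for the counting process of type $e$, and $\mathcal H_{t-}$ for the record before time $t$.

### 2.1 Problem Definition

**Definition 1.** A *hidden jump model* $\theta$ of rate $\rho$ has an unobserved state in an arbitrary measurable space $\mathcal U$, with initial law $\mu_0$. The state changes in two ways.

- At each *tick* of an unobserved Poisson process of rate $\rho$, the state moves and shows a symbol $x\in\mathcal X\cup\{\varnothing\}$. This is governed by sub-Markov kernels $M_x$ whose sum is Markov. The symbol is recorded unless it is $\varnothing$, in which case the tick is *silent*.
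- A treatment $a$ moves the state by a Markov kernel $M_a$.

By uniformization (Jensen, 1953), this covers all time-homogeneous Markov jump dynamics whose total rate of jumps and emissions is at most $\rho$. Examples are hidden multi-state disease models (Jackson et al., 2003), continuous-time Bayesian networks (Nodelman et al., 2002), and their versions with state-dependent measurement times. The state may remember the entire order of past events. The recorded process is in general not Markov.

We observe $n$ independent records on $[0,\bar T]$, with law $P_{\rm obs}=P_{\theta,\lambda}$.

**Assumption 1 (ignorability).** Given the hidden and recorded past, treatment $a$ has intensity $\lambda(t,a\mid\mathcal H_{t-})$, a measurable function of the record alone. The total $\lambda_\bullet=\sum_a\lambda(t,a\mid\mathcal H_{t-})$ is at most $\bar\lambda$.

The hidden state thus plays the role of the latent process $U_1$ in the graph of Wald et al. (2025).

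**Definition 2.** At time $0$ and after each recorded event, a *rule* $\pi$ chooses a waiting time in $[0,\infty]$ and a treatment, as measurable functions of the record. The treatment is given when the wait ends, unless a feature is recorded first. For $K\ge1$, the class $\Pi_K$ contains all rules that treat at most $K$ times, and only during $[0,T)$.

The outcome $Y\in[0,1]$ is a measurable function of the record on $[0,T]$. Its mean under $\pi$ is the value $V_\theta(\pi)$.

### 2.2 Identifiability: Overlap on What, Not on When

A finite sequence of event types *occurs* under a law if, with positive probability, the record begins with events of those types in that order. The law under $\pi$ is *identified* if all hidden jump models that produce $P_{\rm obs}$ give the same law to the record on $[0,T]$ under $\pi$. We hold $\lambda$ fixed here, since $P_{\rm obs}$ determines it.

**Theorem 1.** *Consider a hidden jump model satisfying Assumption 1, any $\bar T>0$, and $\pi\in\Pi_K$. The law under $\pi$ is identified if and only if every sequence of types that occurs under $\pi$ also occurs under $P_{\rm obs}$.*

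The data need not contain treatments anywhere near the times that the rule prescribes. Some restriction on the dynamics is necessary for such a result. Otherwise one could alter the intensities on the null set of records that follow $\pi$ through a treatment.

For rates we need a quantitative condition.

**Assumption 2 (treatment is possible after a lag $b\ge0$).** For every $a$, we have $\lambda(t,a\mid\mathcal H_{t-})\ge\underline\lambda$ whenever $t\ge b$ and no event was recorded in $(t-b,t)$. Here $0<\underline\lambda\le\bar\lambda/|\mathcal A|$. Also $\bar T>T+Kb$.

When $b=0$, the intensity is bounded below, but overlap still fails for deterministic rules. When $b>0$, it may be that no clinician ever reacts in less than $b$ time units, while the rule reacts instantly.

## 3 Off-Policy Evaluation by Stopping the Clock

### 3.1 From a Deterministic Rule to an Intensity Policy

Simply delaying a treatment changes the time stamps that the rule sees later, and the rule may respond to these discontinuously. We therefore hide the delay from the rule. Fix $h\in(b,(\bar T-T)/K]$.

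**Definition 3.** The *paused policy* $\tilde\pi$ runs $\pi$ on a clock of its own. When $\pi$ prescribes its $i$-th treatment, that clock stops for an independent time $\delta_i\sim\mathrm{Unif}[b,h]$. The treatment is then given and the clock restarts. The run is *aborted* if a feature is recorded during a pause. Otherwise it is *completed* when the rule's clock reaches $T$, at a real time $\tau\le\bar T$. No treatments are given after the run ends. Let $Y^\circ$ be $Y$ evaluated on the record with the pauses cut out, or $0$ if the run is aborted.

This policy has an intensity. It equals $1/(h-u)$ when a pause has lasted $u\in[b,h)$, and zero otherwise.

To undo the pauses we use a signed weight. Let $\mathrm{Le}_j$ be the Legendre polynomials and $z(\delta)=(h+b-2\delta)/(h-b)$. For an integer $D\ge1$, put

$$
\kappa(\delta)=\sum_{j<D}(2j+1)\,\mathrm{Le}_j(z(0))\,\mathrm{Le}_j(z(\delta)),\qquad A^2=\kappa(0).\tag{1}
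$$

If $b=0$ then $A=D$. If $b>0$ then $A=e^{\Theta(D)}$. For a run with $m$ treatments, define

$$
\tilde Y=Y^\circ\prod_{i\le m}\kappa(\delta_i).
$$

We can also run $\pi$ along an observed record and check whether the record begins with a completed run of $\tilde\pi$. If it does, with treatments $(t_i,a_i)_{i\le m}$, set

$$
Z_\pi=\tilde Y\,\exp\Big(\int_0^\tau\lambda_\bullet\,dt\Big)\prod_{i\le m}\frac1{(h-b)\,\lambda(t_i,a_i\mid\mathcal H_{t_i-})}.\tag{2}
$$

Otherwise set $Z_\pi=0$. This function of the record does not depend on $\theta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $C_0=e^{\bar\lambda\bar T}\max\{1,1/(\underline\lambda(h-b))\}^K$. For every hidden jump model of rate $\rho$ and every $\pi\in\Pi_K$, the law under $\tilde\pi$ has density at most $C_0$ with respect to $P_{\rm obs}$, and*

$$
\big|\mathbb E_{\tilde\pi}\tilde Y-V_\theta(\pi)\big|\le\Big(1+\frac{A(2\rho h)^D}{D!}\Big)^K-1.\tag{3}
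$$

*Moreover $\mathbb E_{\rm obs}Z_\pi=\mathbb E_{\tilde\pi}\tilde Y$, and both $\sup|Z_\pi|$ and $\mathbb E_{\rm obs}Z_\pi^2$ are at most $C_0A^{2K}$.*

**Using Theorem 2.** The policy $\tilde\pi$ satisfies the overlap assumption of EDQ. One can therefore evaluate $\pi$, up to the bias (3), as follows.

> **Algorithm 1: Paused evaluation**
> 1. Choose $h$ and $D$, and form $\kappa$ from (1).
> 2. Take $\tilde\pi$ as the target policy and $\tilde Y$ as the terminal reward.
> 3. Return the value estimated by an overlap-based method, such as EDQ or the sample mean of (2).

For example, suppose that $\lambda$ is known, $b=0$ and $\rho\ge1$. Take $h=\min\{(\bar T-T)/K,1/\rho\}$ and $D=\lceil4\ell_n\rceil$. The sample mean of $Z_\pi$ then has root mean square error

$$
O\big(\rho^{K/2}\ell_n^K/\sqrt n\big),
$$

with a constant that does not depend on $\rho$, $\mathcal U$ or $\mathcal X$. Remark 1 in Appendix A.6 shows that the factor $\rho^{K/2}$ is necessary.

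### 3.2 Minimax Rates without a Propensity Model

Fix $\rho,K,b,T,\bar T,\underline\lambda,\bar\lambda,\mathcal X$ and $\mathcal A$. These are known to the learner, and constants may depend on them. Define

$$
\mathcal R_n^{\rm eval}=\sup_{Y,\ \pi\in\Pi_K}\ \inf_{\hat V}\ \sup_{\theta,\lambda}\ \mathbb E|\hat V-V_\theta(\pi)|,
$$

$$
\mathcal R_n^{\rm opt}=\sup_Y\ \inf_{\hat\pi\in\Pi_K}\ \sup_{\theta,\lambda}\ \mathbb E\Big[\sup_{\pi\in\Pi_K}V_\theta(\pi)-V_\theta(\hat\pi)\Big].
$$

Here $\theta$ ranges over all hidden jump models of rate $\rho$, and $\lambda$ over all intensities satisfying Assumptions 1 and 2.

**Theorem 3.** *With these quantities fixed and $n\to\infty$, the minimax rates are as follows.*

| | No lag, $b=0$ | Positive lag, $b>0$ |
|---|---|---|
| $\mathcal R_n^{\rm eval}$ | $\Theta(\ell_n^K)/\sqrt n$ | $e^{\Theta(\ell_n)}/\sqrt n$ |
| $\mathcal R_n^{\rm opt}$ | $e^{\Theta(\sqrt{\ell_n})}/\sqrt n$ | $e^{\Theta(\ell_n)}/\sqrt n$ |

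*The lower bounds hold even for a single known $\lambda$. There is also one estimator $\hat V(\cdot)$ for which $\mathbb E\sup_{\pi\in\Pi_K}|\hat V(\pi)-V_\theta(\pi)|$ satisfies the upper bounds in the second row.*

**Reading the rates.** Exact root-$n$ estimation is impossible in all four cases, but the loss is smaller than any power of $n$. The number of treatments does not affect the exponent of $n$. Optimization needs no complexity restriction on how a rule uses the history.

**Why the intensity need not be known.** Up to negligible probability, a trajectory has $O(\ell_n)$ ticks. The model can therefore be approximated by a finite family of log-size $n^{o(1)}$, whatever $\mathcal U$ is. Likelihood ratios within this family do not involve $\lambda$. Theorem 2 is used only in the analysis, where it converts a good fit to $P_{\rm obs}$ into accurate values for all rules.

Two refinements give the sharp rates. For optimization, we fit a separate model for each number of recorded features. For evaluation, we add a martingale correction whose integrand is learned by boosting.

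## 4 Related Work

**Continuous-time causal inference.** Røysland (2011) and Wald et al. (2025) intervene on intensities under absolute continuity. Rytgaard et al. (2022) give targeted estimators for interventions on the treatment assigned at observed decision times. Wald et al. (2026) can simulate deterministic timing from a learned model, but their identification result assumes overlap. Ryalen et al. (2026) identify deterministic regimes under a positivity condition, which fails when prescribed treatments have probability zero.

The closest work is Martinussen et al. (2026). They observe that the effect of treating at one fixed time is not pathwise differentiable, and estimate the effect of treating within a window instead. Zhao et al. (2026) study incremental changes in the treatment hazard. These papers allow more general dynamics than ours. In return for Definition 1, we recover the deterministic target itself, for dynamic rules with several treatments.

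**Continuous actions and policy learning.** Gill and Robins (2001) identify the effects of continuously distributed treatments through continuity assumptions. Kernel methods under finite smoothness give rates polynomially slower than root-$n$ (Kennedy et al., 2017; Kallus and Zhou, 2018). Nie et al. (2021) learn when to treat in discrete time, over restricted policy classes. To our knowledge, neither the criterion of Theorem 1 nor the rates of Theorem 3 were known.

**Techniques we borrow.** Nearly parametric estimation and extrapolation of analytic functions are classical (Golubev et al., 1996; Demanet and Townsend, 2019). Adding a perturbation and extrapolating it away is the idea behind SIMEX (Cook and Stefanski, 1994) and zero-noise extrapolation (Temme et al., 2017). Our likelihood lemma is standard (Wong and Shen, 1995). The correction in Appendix A.5 combines the balancing idea of Hirshberg and Wager (2021) with the boosting argument of Hébert-Johnson et al. (2018). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

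## 5 Limitations and Future Work

Under hidden jump dynamics with bounded rate, deterministic timing rules can be evaluated and optimized at almost the parametric rate. The model is a real restriction. It excludes exact dependence on calendar time and deterministic drift, including the simulators of Wald et al. (2025). It also excludes treatments that instantly trigger a recorded feature.

The rates hold for fixed $K$, $\rho$ and horizon, and the constants can be large. With a positive lag, the sample size must be exponential in $\rho b$ (Remark 1). We have not determined the constants inside the exponents of Theorem 3. The propensity-free estimators search finite families of size $\exp(n^{o(1)})$ and are not practical algorithms. Algorithm 1 is simple to implement, but we neither analyze its neural version nor report experiments. Efficient algorithms, censoring and unbounded rates remain open.

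## A Proofs

### A.1 Notation and Standard Facts

The positive constants $c,C$ may change from line to line. They, and all $o(1)$ terms, are uniform in $\theta,\lambda,\pi$ and $Y$. We use the usual likelihood and martingale formulas for point processes (Brémaud, 1981).

**Words.** The *word* of a trajectory lists its tick symbols and treatments in order, silent ticks included, without times. Its alphabet is $\mathcal E=\mathcal X\cup\mathcal A\cup\{\varnothing\}$. For $w=e_1\cdots e_r$, put $G(w)=\mu_0M_{e_1}\cdots M_{e_r}\mathbf 1\in[0,1]$.

Ticks arrive at a constant rate and treatments depend only on the record. Hence, given the current word $w$ and all past times, a tick shows $x$ with probability
$$\theta(x\mid w)=G(wx)/G(w),$$
defined arbitrarily if $G(w)=0$. Conversely, any family of distributions $\theta(\cdot\mid w)$ defines a model whose state is the word.

**Likelihood.** Let $v=e_1\cdots e_m$ be a sequence of recorded types, and $s_i$ the gap before event $i$. If $v$ contains $m_x$ features, define

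$$
g_v(s)=\rho^{m_x}\sum_{k\in\mathbb N^m}G(\varnothing^{k_1}e_1\cdots\varnothing^{k_m}e_m)\prod_ie^{-\rho s_i}\frac{(\rho s_i)^{k_i}}{k_i!}.
$$

This is an entire function of $s$. Under $P_{\theta,\lambda}$, the first $m$ events have density $g_v(s)\psi_v(s)$ on $\{\sum_i s_i\le\bar T\}$. Here $\psi_v$ is the product of the intensities at the treatments, times $\exp(-\int\lambda_\bullet dt)$ up to event $m$. It does not depend on $\theta$.

Under a rule $\pi$, the corresponding measure is $g_v(s)\mu_v^\pi(ds)$, where $\mu^\pi_v$ depends only on $\pi$. It is Lebesgue measure in the feature times, with the treatments placed where $\pi$ prescribes.

Since $M_a\mathbf1=\mathbf1$, the function $g_{va}(s,u)$ is the factor for seeing $v$ and then no feature for a time $u$. Therefore

$$
g_{va}(s,u)=g_v(s)-\sum_{x\in\mathcal X}\int_0^ug_{vx}(s,u')\,du'.\tag{4}
$$

The intensity of feature $x$ given the record is $\nu_\theta(t,x)=g_{vx}/g_{va}$. It satisfies $\sum_x\nu_\theta\le\rho$. Neither $\nu_\theta$ nor a likelihood ratio between two models depends on $\lambda$.

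**Hellinger distance.** Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Cauchy–Schwarz and triangle inequalities give

$$
|\mathbb E_Pf-\mathbb E_{P'}f|\le\mathsf h\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big)\le\mathsf h\,\big(2\|f\|_{L^2(P)}+\mathsf h\|f\|_\infty\big).\tag{5}
$$

**Legendre polynomials.** Laplace's integral formula (Szegő, 1975) gives three bounds:

- $|\mathrm{Le}_j|\le1$ on $[-1,1]$;
- $z^j\le\mathrm{Le}_j(z)\le(2z)^j$ for $z\ge1$, with $\mathrm{Le}_j(1)=1$;
- $|\mathrm{Le}_j|\le C^j$ on any fixed bounded subset of $\mathbb C$.

Let $\delta\sim\mathrm{Unif}[b,h]$. Orthogonality and these bounds give, for every polynomial $p$ of degree less than $D$,

$$
\mathbb E[\kappa(\delta)p(\delta)]=p(0),\qquad\mathbb E\kappa^2=A^2,\qquad\sup_{[b,h]}|\kappa|\le AD\le A^2.\tag{6}
$$

### A.2 Proof of Theorem 1

Let $\theta'$ produce the same $P_{\rm obs}$ as $\theta$, and denote its functions by $g'$.

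Suppose that $v$ occurs under $P_{\rm obs}$. Then $\psi_v>0$ on a set of positive Lebesgue measure. Since $\lambda_\bullet$ is bounded, the same holds for $\psi_{vx}$, for every feature $x$. An entire function that vanishes on a real set of positive measure vanishes identically. Hence $g_v=g'_v$ and $g_{vx}=g'_{vx}$. With (4), this gives

$$
g_{ve}\equiv g'_{ve}\quad\text{for every }e\in\mathcal X\cup\mathcal A.\tag{7}
$$

*Sufficiency.* We show by induction on length that $g_v\mu_v^\pi=g_v'\mu_v^\pi$ for all $v$. This is trivial for the empty sequence. Suppose it holds for $v$.

If $v$ does not occur under $(\theta,\pi)$, then it does not occur under $(\theta',\pi)$ either, and both measures for $ve$ vanish. If it does occur, then it occurs under $P_{\rm obs}$, and (7) applies. These measures determine the law of the record.

*Necessity.* Let $ve$ be a shortest sequence that occurs under $\pi$ but not under $P_{\rm obs}$. Then $v$ occurs under $P_{\rm obs}$. If $e$ were a feature, then $\psi_{ve}>0$ on a set of positive measure. This would force $g_{ve}\equiv0$, so $ve$ could not occur under $\pi$. Thus $e$ is a treatment, and $\pi$ gives it strictly before $T$.

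Consider two models that follow $\theta$ until the recorded types spell $ve$. Afterwards every tick is silent in the first model, and every tick shows $0$ in the second. Both produce $P_{\rm obs}$. Under $\pi$, a feature follows $ve$ with probability zero in the first and with positive probability in the second. ∎

### A.3 Proof of Theorem 2

*Bias.* Condition on $\delta=(\delta_1,\dots,\delta_K)$. By the strong Markov property, we may generate the ticks from $K+1$ independent Poisson processes. One runs on the rule's clock, and one serves each pause. The numbers $k_i$ of ticks assigned to the pauses are independent and $\mathrm{Poisson}(\rho\delta_i)$.

The symbols depend only on the word, while $\pi$ and $Y^\circ$ see only the rule's clock. So the conditional mean $F(k)\in[0,1]$ of $Y^\circ$ given $k$ does not depend on $\delta$. Also $F(0)=V_\theta(\pi)$. Writing $p_u\in\ell^1(\mathbb N)$ for the $\mathrm{Poisson}(\rho u)$ mass function, we get

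$$
\mathbb E[Y^\circ\mid\delta]=\sum_{k\in\mathbb N^K}F(k)\prod_ip_{\delta_i}(k_i).
$$

Delays that a completed run never uses are independent of that run, and $\mathbb E\kappa=1$. Hence

$$
\mathbb E_{\tilde\pi}\tilde Y=\sum_kF(k)\prod_i\bar p(k_i),\qquad\bar p=\mathbb E[\kappa(\delta_1)p_{\delta_1}].
$$

We have $\partial_up_u(k)=\rho(p_u(k-1)-p_u(k))$, so $\|\partial_u^Dp_u\|_1\le(2\rho)^D$. Taylor's theorem at $0$ and (6) give
$$\|\bar p-p_0\|_1\le\eta:=A(2\rho h)^D/D!.$$
Expanding the product gives $\|\bar p^{\otimes K}-p_0^{\otimes K}\|_1\le(1+\eta)^K-1$. This proves (3).

*Overlap.* The two laws share the factor $g$. The treatment factor of $\tilde\pi$ is $(h-b)^{-m}$, times a survival probability at most one if the run is aborted. Each of its treatments follows a period of length at least $b$ with no recorded event. So the observational treatment factor is at least $\underline\lambda^me^{-\bar\lambda\bar T}$, and the ratio is at most $C_0$.

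*Moments.* On a completed run, the multiplier of $\tilde Y$ in (2) is this likelihood ratio stopped at $\tau$. It too is at most $C_0$. This gives the mean of $Z_\pi$, and (6) gives the bound on $|Z_\pi|$. Finally $\mathbb E_{\rm obs}Z_\pi^2\le C_0\mathbb E_{\tilde\pi}\tilde Y^2\le C_0A^{2K}$, because $A\ge1$. ∎

### A.4 Uniform Evaluation and the Regret Upper Bounds

In this section and the next, $n$ is large, $h=(\bar T-T)/K$ and $D=\lceil4\ell_n\rceil$. Then $D!=n^{4+o(1)}$ and $e^{CD}=n^{o(1)}$. It follows that the bias (3) is at most $n^{-2}$, and that

$$
\mathbb P\big(\mathrm{Poisson}((\rho+\bar\lambda)\bar T)\ge D-K\big)\le n^{-3}.\tag{8}
$$

For $r<D$, call a word *$r$-short* if it has fewer than $D$ letters, at most $r$ of them non-silent. Let $\Theta_r$ consist of the models in which each $\theta(x\mid w)$ is a positive multiple of $n^{-4}$ on $r$-short words, and $\theta(\cdot\mid w)$ is uniform on all other words.

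**Lemma 1.** *We have $\log|\Theta_r|\le C(CD/(r+1))^{r+1}\log n$. Every model has an approximation in $\Theta_r$ such that, under every $\lambda$, the two laws of the record stopped at event $r+1$ are within $2n^{-3}$ in total variation. For $r=D-1$, the same bound holds for the whole record, under every $\lambda$ and every $\pi\in\Pi_K$.*

*Proof.* The number of $r$-short words is at most
$$\sum_{j\le r}|\mathcal E|^j\binom D{j+1}\le|\mathcal E|^r\Big(\frac{eD}{r+1}\Big)^{r+1}.$$
Each word allows at most $n^{4|\mathcal E|}$ distributions.

Round each distribution with error at most $Cn^{-4}$. Couple the two processes with the same ticks and treatments for as long as their words agree. By (8), the word reaches length $D$ with probability at most $n^{-3}$. A disagreement at an $r$-short word has probability at most $CDn^{-4}\le n^{-3}$. ∎

**Lemma 2.** *Draw $n$ independent samples from a member $P$ of a family of $N$ laws, and let $\beta=\log(Nn)$. Let $S$ contain the members whose log-likelihood is within $\beta$ of the maximum. With probability at least $1-2/n$, we have $P\in S$ and $\mathsf h^2(P,P')\le3\beta/n$ for all $P'\in S$.*

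*Proof.* Let $L$ be the sample likelihood ratio of $P'$ to $P$. Markov's inequality gives $\mathbb P(L>e^\beta)\le e^{-\beta}$. Applied to $\sqrt L$, it gives $\mathbb P(L\ge e^{-\beta})\le e^{\beta/2}(1-\mathsf h^2/2)^n$. This is at most $e^{-\beta}$ when $\mathsf h^2>3\beta/n$. Take a union bound. ∎

**The estimator.** Let $V_\theta^m(\pi)$ and $Z_\pi^m$ correspond to the outcome
$$Y\cdot\mathbf1\{\text{exactly }m\text{ features in }[0,T]\}.$$
For $m<D-K$, let $\hat\theta_m$ maximize over $\Theta_{m+K}$ the likelihood of the records stopped at event $m+K+1$. Define
$$\hat V(\pi)=\sum_{m<D-K}V^m_{\hat\theta_m}(\pi),$$
clipped to $[0,1]$. This does not use $\lambda$. By (8), the omitted values of $m$ contribute at most $n^{-3}$ to $V_\theta(\pi)$.

**Its error.** Replacing $\theta$ by its approximation changes the law of the stopped sample by at most $2n^{-2}$. So Lemmas 1 and 2 show that, with probability at least $1-3D/n$, the stopped laws under $\hat\theta_m$ and $\theta$ satisfy

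$$
\mathsf h^2\le\frac{CD^{K+1}\log n}{n}\cdot\frac{(CD)^m}{m!}\qquad\text{for all }m<D-K.
$$

A completed run with $m$ features has at most $m+K$ events. Hence $Z^m_\pi$ is a function of the stopped record. It vanishes unless there are at least $m$ ticks. So under every model its $L^2$ norm is at most $C_0A^{2K}((\rho\bar T)^m/m!)^{1/2}$.

Apply (5) and Theorem 2 to both models. Simultaneously for all $\pi\in\Pi_K$,

$$
|V^m_{\hat\theta_m}(\pi)-V^m_\theta(\pi)|\le2n^{-2}+CA^{2K}\sqrt{\frac{D^{K+1}\log n}n}\cdot\frac{(C\sqrt D)^m}{m!}.
$$

Sum over $m$. Powers of $\log n$ are absorbed by $e^{\sqrt D}$, so

$$
\mathbb E\sup_{\pi\in\Pi_K}|\hat V(\pi)-V_\theta(\pi)|\le A^{2K}e^{C\sqrt D}/\sqrt n.
$$

This is $e^{O(\sqrt{\ell_n})}/\sqrt n$ for $b=0$ and $e^{O(\ell_n)}/\sqrt n$ for $b>0$.

A rule that maximizes $\hat V$ to within $1/n$ has regret at most twice the uniform error plus $1/n$. Only finitely many functions $\hat V$ can arise, so this choice is measurable. We have proved all the upper bounds except that for evaluation with $b=0$. ∎

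### A.5 The Evaluation Upper Bound for $b=0$

Fix $\pi$ and $Y$. We use three independent samples of size $n$, which affects only constants, and we clip the final estimate to $[0,1]$. By Lemma 1, we may assume that the true model $\theta_*$ lies in $\Theta=\Theta_{D-1}$, at a cost of $O(n^{-2})$ in risk. Note that $\log|\Theta|=n^{o(1)}$, and that $\nu_\theta\ge\rho n^{-4}$ on $\Theta$.

Write $P=P_{\theta_*,\lambda}$. For predictable processes $\alpha(t,x)$ and $r(t,x)$, define

$$
\langle\alpha,r\rangle=\mathbb E_P\int_0^{\bar T}\sum_{x\in\mathcal X}\alpha(t,x)r(t,x)\,dt,
$$

with norm $\|\cdot\|$. Put $\zeta=n^{-1/2}$.

**Step 1: localize.** Apply Lemma 2 to the first sample. Condition on that sample, and assume the conclusion of the lemma. Pick any $\theta_0\in S$, and for $\theta\in S$ set

$$
r_\theta=\nu_\theta-\nu_{\theta_0},\qquad d_\theta=V_\theta(\pi)-V_{\theta_0}(\pi).
$$

Both are known to the learner. We claim that there is a known deterministic $\varepsilon=n^{-1/2+o(1)}$ such that

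$$
\mathsf h(P_{\theta,\lambda},P)\le\varepsilon\quad\text{and}\quad\|r_\theta\|\le\varepsilon\qquad\text{for all }\theta\in S.\tag{9}
$$

The first bound is Lemma 2. For the second, let $L_t$ be the likelihood ratio of $P_{\theta,\lambda}$ to $P$ up to time $t$. Put $\gamma_t=\sum_x(\sqrt{\nu_\theta}-\sqrt{\nu_{\theta_*}})^2$, which is at most $2\rho$.

Under $P$, the process $\sqrt{L_t}$ has drift $-\frac12\sqrt{L_t}\gamma_t$. Hence $\mathsf h^2=\mathbb E_P\int\sqrt{L_t}\gamma_t\,dt$. Also $P(L_t<1/4)\le4\mathbb E_P(1-\sqrt{L_t})^2\le4\mathsf h^2$. Splitting according to whether $L_t\ge1/4$ gives
$$\mathbb E_P\int\gamma_t\,dt\le(2+8\rho\bar T)\mathsf h^2.$$
Since $\sum_x(\nu_\theta-\nu_{\theta_*})^2\le4\rho\gamma_t$, the triangle inequality gives (9).

**Step 2: a good integrand exists.** We show that some predictable $\alpha^*$, which may depend on $\lambda$, satisfies

$$
|\alpha^*|\le B:=2C_0D^{2K},\qquad\|\alpha^*\|\le R:=CD^K,\qquad\max_{\theta\in S}|\langle\alpha^*,r_\theta\rangle-d_\theta|\le\zeta.\tag{10}
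$$

Let $Q(t,\mathcal H)$ be the mean of $Z_\pi$ when the record $\mathcal H$ is continued from time $t$ with intensities $(\nu_{\theta_0},\lambda)$. For each type $e$, put
$$\alpha^*(t,e)=Q(t,\mathcal H_{t-}\cup\{(t,e)\})-Q(t,\mathcal H_{t-}).$$
Theorem 2 gives the first bound in (10).

For the second bound, call a pause *successful* if it ends with the prescribed treatment at a delay in $[0,h]$. Given the past, the delay of a current or future successful pause has sub-density at most $\bar\lambda$. By (6), integrating it out contributes a factor of at most $\bar\lambda hD$ to a product of terms $|\kappa(\delta_i)|$. It contributes at most $\bar\lambda hD^2$ to a product of their squares.

Thus, if $\mathcal H$ contains exactly $m$ successful pauses,

$$
|Q(t,\mathcal H)|\le CD^{K-m}\prod_{i\le m}|\kappa(\delta_i)|.
$$

Appending a feature does not change the successful pauses. So $|\alpha^*(t,x)|$ obeys the same bound for $x\in\mathcal X$, with a larger constant. Moreover
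$$\mathbb E_P\Big[\prod_{i\le m}\kappa(\delta_i)^2;\ \text{at least }m\text{ successful pauses}\Big]\le(\bar\lambda hD^2)^m.$$
Summing over $m\le K$ gives $\|\alpha^*\|^2\le CD^{2K}$.

For the third bound, condition on the next event. This shows that between events, $Q$ is absolutely continuous in $t$, with derivative $-\sum_x\alpha^*\nu_{\theta_0}-\sum_a\alpha^*\lambda$. Hence, along each record,

$$
Z_\pi-\mathbb E_{\theta_0,\lambda}Z_\pi=\sum_x\int\alpha^*(dN^x-\nu_{\theta_0}dt)+\sum_a\int\alpha^*(dN^a-\lambda\,dt).
$$

Take expectations under $P_{\theta,\lambda}$. The last sum has mean zero. With $f=\int\sum_x\alpha^*r_\theta\,dt$, Theorem 2 therefore gives $|\mathbb E_{\theta,\lambda}f-d_\theta|\le2n^{-2}$.

We have $\|f\|_\infty\le CB$ and $\|f\|_{L^2(P)}\le CB\varepsilon$. By (5) and (9), replacing $P_{\theta,\lambda}$ by $P$ changes the mean of $f$ by at most $CB\varepsilon^2=n^{-1+o(1)}$. This proves (10).

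**Step 3: learn an integrand.** Split the second sample into $J=\lceil R^2\varepsilon^2/\zeta^2\rceil+1$ batches of size $\lfloor n/J\rfloor$. Note that $J=n^{o(1)}$. Start from $\alpha=0$. In each round, use a fresh batch to compute the empirical version $\hat e_\theta$ of $\langle\alpha,r_\theta\rangle$ for every $\theta\in S$.

- If $|d_\theta-\hat e_\theta|\le3\zeta$ for all $\theta\in S$, stop.
- Otherwise choose a violating $\theta$, and let $\sigma$ be the sign of $d_\theta-\hat e_\theta$. Replace $\alpha$ by $\alpha+\sigma\zeta\varepsilon^{-2}r_\theta$, clipped pointwise to $[-B,B]$.

Let $\hat\alpha$ be the last iterate.

The summands of $\hat e_\theta$ are bounded by $CB$ and have second moment at most $CB^2\varepsilon^2$. Each batch has $n^{1-o(1)}$ records, and $\log|S|=n^{o(1)}$. By Bernstein's inequality, with probability at least $1-1/n$, every $\hat e_\theta$ in every round has error at most $n^{-1+o(1)}\le\zeta$.

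On this event, each update has $\sigma\langle\alpha^*-\alpha,r_\theta\rangle\ge\zeta$, by (10). By (9), it reduces $\|\alpha-\alpha^*\|^2$ by at least $\zeta^2/\varepsilon^2$. Clipping cannot increase this distance. The initial distance is at most $R$, so the procedure stops within $J$ rounds, and

$$
\|\hat\alpha\|\le2R,\qquad|\langle\hat\alpha,r_{\theta_*}\rangle-d_{\theta_*}|\le4\zeta.
$$

**Step 4: correct.** On the third sample, compute

$$
\hat V=V_{\theta_0}(\pi)+\frac1n\sum_{i=1}^n\sum_x\int_0^{\bar T}\hat\alpha_i(t,x)\,\big(dN_i^x-\nu_{\theta_0,i}(t,x)\,dt\big),
$$

where the index $i$ means evaluation on record $i$. Each summand has mean $\langle\hat\alpha,r_{\theta_*}\rangle$, so the bias is at most $4\zeta$.

Write $dN^x-\nu_{\theta_0}dt=(dN^x-\nu_{\theta_*}dt)+r_{\theta_*}dt$. The martingale isometry and Cauchy–Schwarz bound the second moment of a summand by $C\|\hat\alpha\|^2$. The excluded events have probability at most $3/n$. Therefore $\mathbb E|\hat V-V_{\theta_*}(\pi)|\le CD^K/\sqrt n$. ∎

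### A.6 Lower Bounds for Evaluation, and for Regret with $b>0$

**A common construction.** Let each treatment have intensity $\underline\lambda$ where Assumption 2 requires it, and zero elsewhere. Let $Y$ indicate that a feature is recorded in $[0,T]$ and that the last such feature is $1$.

A hidden fair coin labels each tick *terminal* or *working*. Working ticks are silent or show $0$, which we call an *alarm*. The first terminal tick shows $1$ with probability $\frac12+F$, and $0$ otherwise. Here $F$ is a function of the preceding word, with $|F|\le\frac14$. All later ticks are silent.

This is a hidden jump model of rate $\rho$. Every rule has value

$$
v_0+\mathbb E_\pi[F;\ \text{a terminal tick occurs by }T],\qquad v_0=\tfrac12(1-e^{-\rho T/2}).
$$

We also tell the learner which feature in each training record was terminal. This can only help. Two models that differ only in $F$ then differ only in the law of one Bernoulli mark, whose mean lies in $[\frac14,\frac34]$. Let $\Delta F$ be the difference of their functions $F$, taken to be zero if there is no terminal tick by $\bar T$. Then

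$$
\mathsf h^2\le C\,\mathbb E\big[(\mathbb E[\Delta F\mid\text{data preceding that mark}])^2\big].\tag{11}
$$

**Two hypotheses.** The process goes through $K$ cycles. The first working tick of cycle $i$ is an alarm. Later working ticks are silent until a treatment ends the cycle. Let $k_i$ be their number, and $\delta_i$ the time from the alarm to that treatment. Other treatments have no effect, and working ticks after the last cycle are silent.

For a sequence $u$ with $u(0)=1$, let
$$F=\pm\xi\prod_{i\le K}u(k_i)$$
if all cycles have ended, and $F=0$ otherwise. The values then have the form $V_\pm(\pi)=v_0\pm\xi\Phi(\pi)$.

The rule that never treats has $\Phi=0$. Let $\pi_*$ treat immediately after each of the first $K$ features. It makes every $k_i$ zero, so
$$\Phi(\pi_*)\ge2^{-K-1}\,\mathbb P(\mathrm{Poisson}(\rho T)>K)\ge c.$$
The two values of $\pi_*$ differ by at least $c\xi$. For any rule, the regrets in the two models sum to at least $\xi\Phi(\pi_*)\ge c\xi$. By Le Cam's two-point argument, both minimax risks are at least $c\xi$ whenever $n\mathsf h^2\le1/4$.

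**Choice of $u$.** Let $d=\lfloor\ell_n/(8K)\rfloor$. Let $\bar\kappa$ and $\bar A$ be given by (1), with $D=d$ and the interval $[b,\bar T]$ in place of $[b,h]$. Set

$$
p=\bar\kappa/\bar A^2,\qquad u(k)=(2/\rho)^kp^{(k)}(0).
$$

Then $u(0)=1$ and $\int_b^{\bar T}p^2\le\bar T/\bar A^2$.

Given the data preceding the terminal mark, the $k_i$ are independent and $\mathrm{Poisson}(\rho\delta_i/2)$. So $u(k_i)$ has conditional mean $e^{-\rho\delta_i/2}p(\delta_i)$. Each $\delta_i$ lies in $[b,\bar T]$ and has conditional sub-density at most $\bar\lambda$. By (11), $\mathsf h^2\le C\xi^2\bar A^{-2K}$. We may therefore take
$$\xi=c\bar A^K/\sqrt n.$$

It remains to check that $|F|\le1/4$. On the complex unit disc, $|p|\le C^d$. Cauchy's estimate gives $|u(k)|\le(Cd)^d$ for $k<d$, and $u(k)=0$ otherwise. Since $\bar A=n^{o(1)}$, we get $|F|\le n^{-1/2+1/8+o(1)}$.

If $b=0$, then $\bar A=d$, so $\mathcal R_n^{\rm eval}\ge c\ell_n^K/\sqrt n$. If $b>0$, then $\bar A\ge((\bar T+b)/(\bar T-b))^{d-1}$, so both risks are at least $e^{c\ell_n}/\sqrt n$. ∎

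**Remark 1.** Take instead $u(k)=\mathbf1\{k=0\}$. Then (11) gives $\mathsf h^2\le C\xi^2(\bar\lambda e^{-\rho b}/\rho)^K$. For $\rho\ge1$, both risks are therefore at least $c\min\{1,(\rho e^{\rho b})^{K/2}/\sqrt n\}$, with $c$ independent of $\rho$. In particular, uniform consistency is impossible without a bound on the rate.

### A.7 The Regret Lower Bound for $b=0$

We use the common construction of Appendix A.6. This time the benefit of treatment oscillates with the gaps between $m$ alarms. Let

$$
\omega=\frac T{2m},\qquad q=\Gamma m,\qquad I=\{1,\dots,q\}^m.
$$

The integer constant $\Gamma\ge3$ and the integer $m\to\infty$ are chosen at the end. We write $\varpi=3.14\ldots$ to avoid a clash with rules.

**The models.** Each working tick is an alarm or is silent with equal probability, until $m$ alarms have occurred. Later working ticks are silent. Let $s_j$ be the gap before alarm $j$, measured from the previous alarm or from time $0$. Let $k_j$ count the silent ticks in that gap. Given the data preceding the terminal mark, the $k_j$ are independent and $\mathrm{Poisson}(\rho s_j/4)$.

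For $1\le l\le q$, put $z_l=1+4\varpi l\sqrt{-1}/(\rho\omega)$. Then $|z_l|\le R:=1+4\varpi q/(\rho\omega)=O(m^2)$. For $i\in I$, the Poisson generating function gives

$$
\mathbb E\Big[\prod_j\operatorname{Re}\big(z_{i_j}^{k_j}\big)\Bigm|s\Big]=\phi_i(s):=\prod_j\cos(\varpi i_js_j/\omega).
$$

Let $U_i(k)$ be the product inside this expectation, multiplied by $\mathbf1\{|k|_1\le L\}$. Put $\tilde\phi_i(s)=\mathbb E[U_i\mid s]$. Whenever $\sum_js_j\le\bar T$,

$$
|\tilde\phi_i-\phi_i|\le2^{-L}\,\mathbb E\big[(2R)^{|k|_1}\mid s\big]\le2^{-L}e^{\rho\bar TR/2}\le q^{-2m},\tag{12}
$$

for a suitable $L=O(m^2)$.

For $\sigma\in\{\pm1\}^I$, set $F=\xi\sum_i\sigma_iU_i(k)$ if a treatment has been given since alarm $m$, and $F=0$ otherwise. Take

$$
\xi=32^{-m}\sqrt{\frac{m!}{n(\rho\bar T)^m}}.
$$

With $f_\sigma=\sum_i\sigma_i\tilde\phi_i$ and $\Delta=\{s\ge0:\sum_js_j\le T\}$, the value is

$$
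V_\sigma(\pi)=v_0+\xi(\rho/4)^m\int_\Delta e^{-3\rho\sum_js_j/4}\,a_\pi(s)f_\sigma(s)\,ds.\tag{13}
$$

Here $a_\pi(s)\in[0,1]$ is the conditional probability that, after alarm $m$, the rule treats and then the first terminal tick arrives by $T$. It does not depend on $\sigma$. Draw $\sigma$ uniformly at random.

**The best rule gains a lot.** Consider the rule that treats at the $m$-th feature exactly when $s\in[0,\omega]^m$ and $f_\sigma(s)>0$. On that set, $a_\pi\ge1-e^{-\rho T/4}$. Symmetry, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E_\sigma\max\{f_\sigma(s),0\}\ge c\,q^{-m/2}\sum_i|\tilde\phi_i(s)|.$$
The integral of $|\phi_i|$ over the cube is $(2\omega/\varpi)^m$. By (12), that of $|\tilde\phi_i|$ is at least $(\omega/2)^m$. Hence

$$
\mathbb E\sup_\pi V_\sigma(\pi)-v_0\ge c\,\xi\,(\rho\omega/8)^mq^{m/2}.\tag{14}
$$

**A learned rule gains little.** Let $\bar\sigma_i=\mathbb E[\sigma_i\mid\text{data}]$. Revealing the other signs can only increase $\mathbb E\bar\sigma_i^2$. For two equally likely laws with densities $p_+$ and $p_-$, the expected squared posterior mean of the sign is
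$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\mathsf h^2(p_+,p_-).$$
A record contains $m$ alarms with probability at most $(\rho\bar T)^m/m!$, and $|\tilde\phi_i|\le2$. So (11) gives

$$
\mathbb E\bar\sigma_i^2\le Cn\xi^2(\rho\bar T)^m/m!=C\,32^{-2m}.
$$

The simplex $\Delta$ is covered by at most $\binom{3m}m\le8^m$ cubes of the grid of side $\omega$. On each cube the $\phi_i$ are orthogonal, with mean square at most one. Together with (12), this gives
$$\int_\Delta\Big|\sum_i\bar\sigma_i\tilde\phi_i\Big|\,ds\le2(8\omega)^m|\bar\sigma|_2.$$
Condition on the data in (13). Every learned rule then satisfies

$$
\mathbb EV_\sigma(\hat\pi)-v_0\le2\xi(2\rho\omega)^m\,\mathbb E|\bar\sigma|_2\le C\xi(\rho\omega/16)^mq^{m/2}.
$$

For large $m$, this is at most half of the right side of (14).

**Choice of parameters.** Substitute $\xi$, $\omega$ and $q$, and use $m!\ge(m/e)^m$. The Bayes regret is at least
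$$c\,(c_1\Gamma)^{m/2}/\sqrt n,$$
where $c_1>0$ does not depend on $\Gamma$. Fix $\Gamma\ge e^2/c_1$.

Finally,
$$|F|\le\xi q^mR^L\le n^{-1/2}\exp(Cm^2\log m).$$
This is at most $1/4$ for $m=\lfloor c_2\sqrt{\ell_n}\rfloor$, with $c_2$ small and $n$ large. The models are therefore valid, and $\mathcal R_n^{\rm opt}\ge e^{c\sqrt{\ell_n}}/\sqrt n$. This completes the proof of Theorem 3. ∎
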